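# Minimax Ranking Regret for Adversarial Bandits and Semi-bandits with Sleeping Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider sleeping bandits in which an adversary chooses both the rewards and the available arms, and the agent competes with the best ranking of the arms. Let $N$ be the number of arms, $K$ the largest number available in a round, $m$ the number pulled per round, and $T$ the horizon. For $m=1$, we prove that the minimax regret is $\Theta(\min\{T,\sqrt{KNT\ln N}\})$. Taking $K=N$ closes the $\sqrt{\ln N}$ gap left by Kleinberg, Niculescu-Mizil and Sharma in 2008. For semi-bandits with $m\le K/2$ and $T\ge KN\ln N$, we give an algorithm, *Mirror Descent with Subsampled Entropies (MDSE)*, with regret $O(\sqrt{(K+m\ln^2m)NT\ln N})$. This improves the known bound $O(\sqrt{mKNT\ln N})$ and is optimal whenever $m\ln^2m\le K$, so in that range the minimax rate does not depend on $m$. A second lower bound shows that this independence cannot extend to all $m\le K/2$.

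## 1 Introduction

This paper concerns the *adversarial sleeping bandit* problem [Kleinberg et al., 2010] and its extension to several pulls per round. In each round only some of the arms are available. The agent pulls $m$ of them and observes their rewards. Neither the rewards nor the availability sets follow a statistical model. The benchmark is the best *ranking*, a fixed priority list that always pulls its first $m$ available arms. For example, a shop with $m$ display slots can only show products that are in stock, and it would like to earn as much as the best priority list of its catalogue.

The standard approach treats each of the $N!$ rankings as an expert. For $m=1$, Exp4 [Auer et al., 2002] then has regret $O(N\sqrt{T\ln N})$. For larger $m$, the slate algorithm of Kale et al. [2010] has regret $O(N\sqrt{mT\ln N})$.

Kleinberg et al. [2010] proved a lower bound of $\Omega(N\sqrt T)$ for $m=1$. This leaves two questions: whether the factor $\sqrt{\ln N}$ is necessary, and whether the factor $\sqrt m$ is necessary. We show that the first is and the second is not. With at most $K$ arms available per round, $m\le K/2$ and $T\ge KN\ln N$, our contributions are the following.

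- We prove a lower bound of $\Omega(\sqrt{KNT\ln N})$ against an oblivious adversary. In particular, the original problem has minimax regret $\Theta(N\sqrt{T\ln N})$.
- We design MDSE, which matches this bound up to a constant when $m\ln^2m\le K$, and up to a factor $O(\ln m)$ otherwise.
- We prove a lower bound of $\Omega(\sqrt{mNT\ln m\,\ln(N/m)})$. Hence the extra factor cannot be removed entirely.

These results concern regret and not running time. Like Exp4 on rankings, MDSE takes time exponential in $N$.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 describes MDSE. Section 5 states the results with proof sketches, Section 6 discusses their tightness, and Section 7 concludes. Complete proofs are in Appendix A.

## 2 Related Works

Sleeping bandits are easier when one of the two sequences is stochastic. Stochastic rewards are treated by Kleinberg et al. [2010]. Stochastic availability is treated by Neu and Valko [2014], Schneider and Zimmert [2023], and van Erven et al. [2025]. When both sequences are adversarial, Nguyen and Mehta [2024] give near-optimal bounds for a different benchmark, the per-action regret. Kanade and Steinke [2014] show that competing with rankings in polynomial time is at least as hard as PAC learning DNF formulas.

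The closest lower bounds concern bandits with expert advice. After results of Ito [2024] and Cesa-Bianchi et al. [2024] for restricted learners, Chase et al. [2025] proved that the logarithm of the number of experts per arm is needed in the worst case. Those constructions design the experts' advice freely, whereas the advice of every ranking is fixed by the availability set. We borrow their idea of hiding a good expert behind arms that individually look fair. Our way of combining many small games extends the recursive construction that Kleinberg et al. [2010] used under full information.

Our algorithm has two ingredients with precedents. Wen [2025] used negatively correlated sampling to reduce the variance in semi-bandits with graph feedback. Sums of entropies at several scales appear in Bubeck et al. [2018] and Asadi et al. [2018], and chaining for individual sequences goes back to Cesa-Bianchi and Lugosi [1999]. Our scales come from restricting a ranking to random subsets of the arms. To our knowledge, the bounds quoted in Section 1 were the best known for the ranking benchmark.

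## 3 Problem Formulation

There are $N$ arms, and throughout we assume $2\le 2m\le K\le N$. Before play begins, an adversary fixes, for $t=1,\dots,T$, an availability set $Z_t\subseteq[N]$ with $m\le|Z_t|\le K$ and a reward vector $X_t\in[0,1]^N$. In round $t$ the agent sees $Z_t$, pulls a set $A_t\subseteq Z_t$ of $m$ arms, and observes $X_{t,i}$ for $i\in A_t$. We omit rounds with fewer than $m$ available arms, because pulling all of them incurs no regret.

A ranking $\sigma$ is a total order on $[N]$. Let $\mathrm{top}_r(\sigma,Z)$ be the first $r$ elements of $Z$ under $\sigma$, or all of $Z$ if $|Z|<r$. The regret is
$$\mathcal R(T):=\max_\sigma\sum_{t=1}^T\ \sum_{i\in\mathrm{top}_m(\sigma,Z_t)}X_{t,i}-\mathbb E\sum_{t=1}^T\sum_{i\in A_t}X_{t,i}.$$

The *minimax regret* $\mathcal R^*$ is the infimum over randomized agents of the supremum of $\mathcal R(T)$ over all sequences. The problem of Kleinberg et al. [2010] is the case $m=1$, $K=N$. Below, $c$ and the constants in asymptotic notation are universal and positive.

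## 4 Mirror Descent with Subsampled Entropies (MDSE)

Exponential weights over rankings pays for $m$ in two places. First, if the agent pulls the arms of one sampled ranking, the errors of its $m$ loss estimates can be positively correlated. Second, the true losses of two rankings can differ by $m$, which gives a variance of order $m^2$ even under full information.

For the first difficulty, we keep only the probability that each arm is chosen and draw $A_t$ by dependent rounding (Fact 1 in Appendix A.1).

For the second, we use the fact that a ranking's loss can be approximated from the order of a small random set of arms. Let $J:=\lfloor\log_2m\rfloor$, and let $S_j$ contain each arm independently with probability $2^{-j}$. For a distribution $P$ over rankings, let $P_S$ be the law of the order induced on $S$. Define
$$D(Q,P):=\sum_{j=0}^J2^j\,\mathbb E_{S_j}\mathrm{KL}(Q_{S_j}\|P_{S_j}),\qquad B(Q,P):=\frac{\mathrm{KL}(Q\|P)}{\eta}+\frac{D(Q,P)}{\gamma}.$$
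Both are Bregman divergences of positive combinations of negative entropies. The weight $2^j$ is affordable because $S_j$ contains only $2^{-j}N$ arms on average.

> **Algorithm 1: MDSE**
>
> **Input:** $\eta=\sqrt{N\ln N/(KT)}$ and $\gamma=\frac18\sqrt{N\ln N/(mT)}$.
>
> **Initialization:** $P_1$ is uniform over rankings.
>
> **For** $t=1,\dots,T$:
> 1. Observe $Z_t$. For $i\in Z_t$, set $p_{t,i}=\Pr_{\sigma\sim P_t}(i\in\mathrm{top}_m(\sigma,Z_t))$.
> 2. Draw $A_t$ by dependent rounding of $p_t$, and pull it.
> 3. For $i\in Z_t$, set $\hat\ell_{t,i}=(1-X_{t,i})\mathbf 1[i\in A_t]/p_{t,i}$.
> 4. Set $\hat L_t(\sigma)=\sum_{i\in\mathrm{top}_m(\sigma,Z_t)}\hat\ell_{t,i}$.
> 5. Set $P_{t+1}=\arg\min_Q\{\mathbb E_Q\hat L_t+B(Q,P_t)\}$.

## 5 Results and Proofs

### 5.1 The Logarithmic Factor

**Theorem 1.** *For every $T\ge1$,*
$$\mathcal R^*\ge c\min\{T,\sqrt{KNT\ln N}\}.$$

*Proof Sketch.* Take $k$ *candidate* arms that are always available and $k$ *gate* arms that sleep at random. One hidden candidate is better than average by order $\varepsilon$ when one hidden gate sleeps, and equally worse when that gate is available. A ranking profits by placing the gate first and the candidate second.

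Every candidate looks fair on average. Testing one requires finding a correlation with one of $k$ gates, which takes order $\varepsilon^{-2}\ln k$ pulls. The search therefore takes order $\varepsilon^{-2}k\ln k$ rounds. A tournament makes order $N\ln N/\ln k$ independent searches consistent with one ranking. We take $k$ proportional to $K$ and tune $\varepsilon$. The full proof is in Appendix A.2.

**Remark 1.** Without gates, an adaptive search finds the good candidate in order $k/\varepsilon^2$ rounds. The gates add the logarithm at the price of one extra ranked arm per search.

### 5.2 Regret Bounds for Multiple Pulls

**Theorem 2.** *For $T\ge KN\ln N$, MDSE satisfies*
$$\mathcal R(T)\le2\sqrt{KNT\ln N}+16(1+\log_2m)\sqrt{mNT\ln N}.$$

*Proof Sketch.* Write $\hat L_t$ as the true loss plus noise. The noise has second moment at most $K$ under $P_t$, and the first term of $B$ absorbs it. The true loss is a telescoping sum of $J+1$ terms. The $j$-th term depends only on the order of $S_j$ and has second moment $O(2^jm)$, so the $j$-th term of $D$ absorbs it. The full proof is in Appendix A.3.

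**Corollary 1.** *If $m=1$, then $\mathcal R^*=\Theta(\min\{T,\sqrt{KNT\ln N}\})$ for all $T$. If $m\ln^2m\le K$ and $T\ge KN\ln N$, then $\mathcal R^*=\Theta(\sqrt{KNT\ln N})$.*

This follows from Theorems 1 and 2, together with $\mathcal R^*\le T$ for $m=1$.

**Theorem 3.** *For $T\ge KN\ln N$,*
$$\mathcal R^*\ge c\sqrt{mNT\ln m\,\ln(N/m)}.$$

*Proof Sketch.* Split the arms into an upper and a lower half, and rank some *meter* arms between the halves. The number of meters that the ranking pulls depends on how many upper arms are available. The adversary can thus reward the absolute value of a linear function of the split. A Walsh basis lets one split be used at order $\ln m$ scales, and each arm takes part in order $\ln(N/m)$ splits. The full proof is in Appendix A.4.

**Remark 2.** For $m=K/2$ and $N=K^2$, Theorem 3 exceeds the single-pull rate by a factor of order $\sqrt{\ln N}$. Some restriction on $m$ in Corollary 1 is therefore necessary.

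## 6 Tightness and Applications

### 6.1 Tightness of the Bounds

The table compares the bounds for $K=N$ and $T\ge N^2\ln N$, ignoring constants.

| Pulls | Earlier upper bound | Our lower bound | Our upper bound |
|---|---|---|---|
| $m=1$ | $N\sqrt{T\ln N}$ | $N\sqrt{T\ln N}$ (earlier: $N\sqrt T$) | $N\sqrt{T\ln N}$ |
| $m\ln^2m\le N$ | $N\sqrt{mT\ln N}$ | $N\sqrt{T\ln N}$ | $N\sqrt{T\ln N}$ |
| larger $m\le N/2$ | $N\sqrt{mT\ln N}$ | $N\sqrt{T\ln N}$ | $\ln m\sqrt{mNT\ln N}$ |

For general $K$, our bounds differ only when $m\ln^2m>K$. Their ratio is then $O(\ln m)$, and it is $O(\sqrt{\ln m})$ if $N\ge m^2$.

### 6.2 Full-Information Feedback

Suppose the rewards of all available arms are observed. MDSE can then use the true losses and drop the term $\mathrm{KL}/\eta$. The proof of Theorem 2 gives regret $16(1+\log_2m)\sqrt{mNT\ln N}$, compared with the standard bound $O(m\sqrt{NT\ln N})$ for exponential weights. The construction for Theorem 3 also works under this feedback. For large $m$ and $N\ge m^2$, the new bound is therefore optimal up to $O(\sqrt{\ln m})$.

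## 7 Conclusion

We determined the minimax ranking regret of adversarial sleeping bandits up to a constant factor. For $T\ge KN\ln N$, the same rate holds with $m$ pulls per round as long as $m\ln^2m\le K$. The exact logarithmic factor for larger $m$ remains open, as does the rate for $m>1$ over shorter horizons.

## A Appendix

### A.1 Notations and Facts

A *fair sign* is uniform on $\{-1,1\}$. In both lower bounds we draw the whole instance at random, independently of the agent, together with a ranking. If this ranking beats the agent by $r$ in expectation, then some fixed instance has regret at least $r$. Rounds that a construction does not use have zero rewards.

**Fact 1 (Dependent rounding [Gandhi et al., 2006]).** Let $p\in[0,1]^Z$ have integer sum $m$. There is a random $A\subseteq Z$ with $|A|=m$, $\Pr(i\in A)=p_i$, and $\Pr(i,i'\in A)\le p_ip_{i'}$ for $i\ne i'$.

**Fact 2 (Change of measure).** For distributions $P,Q$ and a function $g$ on a finite set,
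$$\mathbb E_Qg\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^g,$$
$$(\mathbb E_Qg-\mathbb E_Pg)^2\le2\,\mathrm{KL}(Q\|P)\,(\mathbb E_Pg^2+\mathbb E_Qg^2).$$
The second inequality follows from Cauchy–Schwarz and $\sum(\sqrt Q-\sqrt P)^2\le\mathrm{KL}(Q\|P)$.

**Fact 3 (Sums of signs).** Let $Y=\sum_iw_iz_i$ with independent fair signs $z_i$, and let $V=\sum_iw_i^2$. Then $\mathbb EY^4\le3V^2$ and $\mathbb E|Y|\ge\sqrt{V/3}$.

### A.2 Proof of Theorem 1

A *match* places $q$ distinct arms in $q$ seats. Its *outcome* is an ordered pair of distinct seats, whose occupants are the first and second *winners*. A ranking *respects* the match if the first winner precedes the second, and the second precedes all other seated arms. We use two lemmas, proved in Appendix A.5.

**Lemma 1.** *Suppose $q\ge2$, $H\ge1$ and $q^H\le N'/2$. Using $N'$ arms, one can schedule $H\lfloor N'/4\rfloor$ matches so that each seating depends only on earlier outcomes and, for every sequence of outcomes, some ranking respects all the matches.*

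Reserve $m-1$ *anchor* arms, which are always available, always pay $1$, and are ranked first. A match is played for $n$ rounds with a parameter $\varepsilon\in(0,1/2]$, in one of two ways.

- **Case $q=2$.** The outcome is uniform, and both seated arms are always available. The first winner has mean reward $(1+\varepsilon)/2$ and the second has mean $1/2$.
- **Case $q=2k>2$.** There are $k$ gate seats and $k$ candidate seats. The first winner is a uniform gate $b^*$, and the second is an independent uniform candidate $a^*$. Candidates are always available. Gate $b$ sleeps in round $t$ exactly when $z_{t,b}=1$, where the $z_{t,b}$ are independent fair signs. Candidate $a^*$ has mean reward $(1+\varepsilon z_{t,b^*})/2$. All other seated arms have mean $1/2$.

Given these means, the rewards of seated arms are independent Bernoulli variables. All arms other than anchors and seated arms sleep.

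**Lemma 2.** *There is a universal integer $k_0\ge2$ with the following property. Suppose $q=2$, or $q=2k$ with $k\ge k_0$. If $\varepsilon^2n\le(q\ln q)/512$, then during the match a ranking that respects it earns at least $\varepsilon n/8$ more than any agent, in expectation.*

Let $N'=N-m+1\ge N/2+1$. Take $q=2\lfloor K/8\rfloor$ if $K\ge8k_0$, and $q=2$ otherwise. In both cases $q=\Omega(K)$, and at most $m-1+q\le K$ arms are available.

If $N'\ge4$, then $q\le N'/2$. We apply Lemma 1 with $H=\lfloor\log_q(N'/2)\rfloor$ and obtain $M=H\lfloor N'/4\rfloor$ matches, where $H\ln q\ge\frac12\ln(N'/2)$. If $N'<4$, then $N$ is bounded and we use $M=1$ match. Either way,
$$Mq\ln q=\Omega(KN\ln N).\tag{1}$$

Set
$$n=\lceil T/M\rceil,\qquad\varepsilon=\min\Big\{\frac12,\sqrt{\frac{q\ln q}{512\,n}}\Big\}.$$
Play the first $\lfloor T/n\rfloor\le M$ matches with independent outcomes. They cover at least $T/2$ rounds. Given the past, the next seating is fixed and its outcome has the prescribed law, so Lemma 2 applies to every match. The ranking from Lemma 1, preceded by the anchors, therefore beats the agent by at least $\varepsilon T/16$ in expectation.

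Since $n\le\max\{1,2T/M\}$, (1) gives $\varepsilon=\Omega(\min\{1,\sqrt{KN\ln N/T}\})$. This proves the theorem. ∎

### A.3 Proof of Theorem 2

The following lemma is proved in Appendix A.5.

**Lemma 3.** *Let $|Z|\ge m$, $\ell\in[0,1]^Z$ and $L(\sigma)=\sum_{i\in\mathrm{top}_m(\sigma,Z)}\ell_i$. For all distributions $P,Q$ over rankings,*
$$|\mathbb E_PL-\mathbb E_QL|\le16\sqrt{m(J+1)D(Q,P)}.$$

Let $\ell_{t,i}=1-X_{t,i}$, and let $L_t$ be the corresponding loss of a ranking. Each $P_t$ has full support, because the negative entropy has inward derivative $-\infty$ at the boundary of the simplex. Thus $p_{t,i}>0$ on $Z_t$, and $\hat L_t$ is conditionally unbiased for $L_t$. The agent's conditional expected loss is $\mathbb E_{P_t}L_t$. With $U$ the point mass at the best ranking,
$$\mathcal R(T)=\mathbb E\sum_t(\mathbb E_{P_t}\hat L_t-\mathbb E_U\hat L_t).$$

The optimality condition for $P_{t+1}$ and the three-point identity for Bregman divergences give
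$$\mathbb E_{P_{t+1}}\hat L_t-\mathbb E_U\hat L_t\le B(U,P_t)-B(U,P_{t+1})-B(P_{t+1},P_t).$$
Write $\xi_t=\hat L_t-L_t$. Summing over $t$ yields
$$\mathcal R(T)\le B(U,P_1)+\mathbb E\sum_t(C_{1,t}+C_{2,t}),\tag{2}$$
where
$$C_{1,t}=\mathbb E_{P_t}\xi_t-\mathbb E_{P_{t+1}}\xi_t-\mathrm{KL}(P_{t+1}\|P_t)/\eta,$$
$$C_{2,t}=\mathbb E_{P_t}L_t-\mathbb E_{P_{t+1}}L_t-D(P_{t+1},P_t)/\gamma.$$

**Bound on $C_{1,t}$.** The assumption on $T$ gives $\eta\le1/K$. Since $\hat L_t\ge0$ and $L_t\le m$, we have $-\eta\xi_t\le1$. Apply Fact 2 to $g=-\eta\xi_t$, then use $\ln x\le x-1$ and $e^x\le1+x+x^2$ for $x\le1$:
$$C_{1,t}\le\mathbb E_{P_t}\xi_t+\frac1\eta\ln\mathbb E_{P_t}e^{-\eta\xi_t}\le\eta\,\mathbb E_{P_t}\xi_t^2.$$
The losses are nonnegative, so by Fact 1 the estimates of different arms have nonpositive covariance. Given the past,
$$\mathbb E\,\xi_t(\sigma)^2\le\sum_{i\in\mathrm{top}_m(\sigma,Z_t)}\frac1{p_{t,i}}.$$
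The average of the right side over $\sigma\sim P_t$ is $|Z_t|$. Hence $\mathbb EC_{1,t}\le\eta K$.

**Bound on $C_{2,t}$.** By Lemma 3,
$$C_{2,t}\le\max_{x\ge0}\big(16\sqrt{m(J+1)x}-x/\gamma\big)=64\gamma m(J+1).$$

Finally, $2^j\,\mathbb E\ln(|S_j|!)\le2^j\,\mathbb E|S_j|\ln N=N\ln N$ for every $j$. Therefore (2) gives
$$\mathcal R(T)\le\frac{N\ln N}{\eta}+\eta KT+(J+1)\Big(\frac{N\ln N}{\gamma}+64\gamma mT\Big).$$
Substituting $\eta$ and $\gamma$ completes the proof. ∎

### A.4 Proof of Theorem 3

If $m<2^{60}$ or $N<16m$, then $m\ln m\ln(N/m)=O(K\ln N)$ and Theorem 1 suffices. Assume neither holds. Let $d$ and $W$ be the largest powers of two with $d\le m$ and $W\le N/4$. Then $W\ge2d$.

A *block* is a dyadic interval in $\{0,\dots,d-1\}$. The following lemma is proved in Appendix A.5.

**Lemma 4.** *Give each block $I$ of size at least $2$ an independent fair sign $\beta_I$. From these signs and auxiliary independent randomness, one can construct vectors $x$ and $u^I$ in $\{-1,1\}^d$ with two properties. First, $u^I$ uses only the signs of blocks strictly inside $I$. Second, for each block size $b\ge2^{30}$,*
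$$\sum_{I:|I|=b}\mathbb E\big[\beta_I\,|\langle u^I,x\rangle|\big]\ge2^{-14}\,\frac db\sqrt{bd}.$$

**The ranking.** Start with a set of $W$ arms. To split a set of size at least $2d$, divide it into *groups* of $d$ pairs, and label the members of each pair $-1$ and $1$. Each group receives an independent copy of the construction in Lemma 4. Member $x_i$ of its $i$-th pair joins the upper half, and the other member joins the lower half. Continue on both halves until the sets have size $d$.

Each split has its own $d$ meter arms in a fixed order. Rank the upper half first, then the meters, then the lower half, recursively. Place $m-d$ anchors before everything else. This uses at most $2W+m\le N$ arms, and the number of groups is
$$G=\frac{W}{2d}\log_2\frac Wd.$$

**The games.** Process the splits with parents before children. Within a group, process the blocks in increasing size. For a block of size less than $2^{30}$, draw $\beta_I$ directly. For a block $I$ of size $b\ge2^{30}$, play an odd number $n_b$ of rounds as follows.

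The available arms are the anchors, the meters of the current split, and member $u^I_i$ of pair $i$ for each $i$. Their number is $m+d\le K$. In round $t$, draw a fresh fair sign $y_t$. The first $d/2$ meters pay $(1-y_t)/2$, and the other meters pay $(1+y_t)/2$. All other arms, including the anchors, pay $1/2$. After these rounds, let $Y_I=\sum_ty_t$ and $\beta_I=\operatorname{sign}(Y_I)$.

The sign $y_t$ is independent of $Z_t$ and of the past. Every agent therefore earns $m/2$ per round in expectation, even under full information.

The ranking pulls the anchors, the $(d+\langle u^I,x\rangle)/2$ available upper arms, and the first $(d-\langle u^I,x\rangle)/2$ meters. Its reward in round $t$ is
$$\frac m2+\frac{y_t}4\big(|\langle u^I,x\rangle|-d\big).$$
By symmetry, the $\beta_I$ are independent fair signs, and $|Y_I|$ is independent of them and of the auxiliary randomness. The ranking's expected advantage in this game is thus
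$$\tfrac14\,\mathbb E|Y_I|\cdot\mathbb E\big[\beta_I|\langle u^I,x\rangle|\big].$$

**The total.** Let $\lambda=\log_2d\ge60$, and let $n_b$ be the largest odd integer not exceeding $Tb/(G\lambda d)$. Since $G\lambda d\le KN\ln N\le T$, we have $n_b\ge Tb/(3G\lambda d)$. The games use at most $T$ rounds.

By Fact 3 and Lemma 4, each group and each block size $b\ge2^{30}$ contribute
$$\Omega\Big(\frac db\sqrt{bd}\,\sqrt{n_b}\Big)=\Omega\Big(d\sqrt{\frac T{G\lambda}}\Big).$$
There are $G$ groups and at least $\lambda/2$ such sizes. The expected regret is therefore
$$\Omega\big(d\sqrt{G\lambda T}\big)=\Omega\big(\sqrt{mNT\ln m\ln(N/m)}\big).\qquad∎$$

### A.5 Proof of Lemmas

#### Proof of Lemma 1

Take a complete $q$-ary tree of height $H$. Each internal node has one seat for each child and a buffer for one arm, all initially empty. When called, a node releases one arm:

- A leaf releases an arm that has never been used.
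- An internal node with a full buffer releases the buffered arm.
- Otherwise, the node fills each empty seat by calling the corresponding child, and then holds a match. Both winners leave their seats. The first is released and the second is buffered.

Call the root $2\lfloor N'/4\rfloor$ times. At the end, each of the $(q^H-1)/(q-1)$ internal nodes holds at most $q-1$ arms. At most $N'/2+q^H-1<N'$ arms have thus been used, so the supply suffices. Each arm released by the root has won $H$ matches, and a match has two winners. Hence at least $H\lfloor N'/4\rfloor$ matches take place. Each seating is determined by earlier outcomes.

We now define, for each node $v$, a list $\Lambda_v$ of the arms that entered its subtree. For a leaf, list its arms in order of release. For an internal node, first list its winners chronologically, with the first winner of a match before the second. Then, for each child $w$, append the arms of $\Lambda_w$ that have not won at $v$, keeping their order.

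Every list begins with the arms released by its node, in order of release. A seat holds one arm at a time, so the arms of $\Lambda_w$ that won at $v$ form a prefix of $\Lambda_w$ and won in that order. Hence $\Lambda_w$ is a subsequence of $\Lambda_v$. Also, $\Lambda_v$ respects every match at $v$, since the other seated arms win there later or never. The root's list, followed by the unused arms, respects all matches. ∎

#### Proof of Lemma 2

We condition on the agent's internal randomness and number the rounds of the match from $1$ to $n$.

**Case $q=2$.** The agent omits one of the $m+1$ available arms. Unless it omits the second winner, its mean reward is at least $\varepsilon/2$ below the ranking's. The laws of all $2n$ random rewards under the two outcomes have KL divergence
$$\frac{n\varepsilon}2\ln\frac{1+\varepsilon}{1-\varepsilon}\le2n\varepsilon^2\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. In each round the agent therefore omits a wrong arm with probability at least $1/4$, which gives the claim.

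**Case $q=2k$.** Here $\varepsilon^2n\le(k\ln k)/128$. Besides the anchors, the ranking pulls $b^*$ when it is available and $a^*$ otherwise. Its expected reward is $n(m-\frac12)+\varepsilon n/4$.

Let $v_t\ge1$ be the number of seated arms that the agent pulls in round $t$. The sum of the mean rewards of its pulls is at most
$$n\Big(m-\frac12\Big)+\frac\varepsilon2\sum_t\mathbf 1[a^*\in A_t]-\frac12\sum_t(v_t-1).\tag{3}$$
Call a pull in round $t$ *counted* if $v_1+\dots+v_t\le2n$. Let $n_a$ be the number of counted pulls of candidate $a$, so that $\sum_an_a\le2n$. If some pull is not counted, the last two terms of (3) sum to at most $\varepsilon n/2-n/2\le0$. Thus (3) is always at most $n(m-\frac12)+\varepsilon n_{a^*}/2$. It suffices to prove
$$\mathbb E\,n_{a^*}\le n/4.\tag{4}$$

Let $\Pr_0$ be the law of the interaction when all candidates have mean $1/2$. Let $\Pr_a$ be its law given $a^*=a$, with $b^*$ uniform. Set $h=\lceil32n/k\rceil$. Since $\sum_an_a\le2n$,
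$$\frac1k\sum_a\Pr\nolimits_0(n_a\ge h)\le\frac{2n}{kh}\le\frac1{16}.\tag{5}$$

Fix $a$. Let $I_t$ indicate that round $t$ contains one of the first $h$ counted pulls of $a$, and let $y_t=2X_{t,a}-1$. Define
$$W_{t,b}=\prod_{s\le t}(1+\varepsilon I_sy_sz_{s,b}),\qquad\bar W_t=\frac1k\sum_bW_{t,b},\qquad V_t=\sum_bW_{t,b}^2.$$
On $\{n_a\ge h\}$, every pull of $a$ up to its $h$-th is counted. The likelihood ratio of $\Pr_a$ to $\Pr_0$ at the end of that round is therefore $\bar W_n$. Consequently,
$$\Pr\nolimits_a(n_a\ge h)=\mathbb E_0\big[\bar W_n\mathbf 1[n_a\ge h]\big]\le\Pr\nolimits_0(n_a\ge h)+\mathbb E_0|\bar W_n-1|.\tag{6}$$

Under $\Pr_0$, $y_t$ is a fair sign independent of the past, of $z_t$ and of $I_t$. Given these, $V_t$ has mean $(1+\varepsilon^2I_t)V_{t-1}$. So $V_t(1+\varepsilon^2)^{-\sum_{s\le t}I_s}$ is a martingale started at $k$. With $\Gamma=e^{\varepsilon^2h}$, we obtain
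$$\mathbb E_0V_t\le k\Gamma,\qquad\varepsilon^2\sum_t\mathbb E_0[I_tV_{t-1}]=\mathbb E_0V_n-k\le k\Gamma.$$

Let $Y_t=\sum_bW_{t-1,b}z_{t,b}$. The martingale $\bar W_t$ starts at $1$ and has increments $\varepsilon I_ty_tY_t/k$. The agent sees $z_t$ before acting, so $I_t$ may depend on $Y_t$. We separate the two by Cauchy–Schwarz and then apply Fact 3:
$$\begin{aligned}
\mathbb E_0(\bar W_n-1)^2&=\frac{\varepsilon^2}{k^2}\sum_t\mathbb E_0[I_tY_t^2]\\
&\le\frac{\varepsilon^2}{k^2}\Big(\sum_t\mathbb E_0[I_tV_{t-1}]\Big)^{1/2}\Big(\sum_t\mathbb E_0\frac{Y_t^4}{V_{t-1}}\Big)^{1/2}\\
&\le\frac{\varepsilon^2}{k^2}\sqrt{\frac{k\Gamma}{\varepsilon^2}}\,\sqrt{3nk\Gamma}=\frac{\Gamma\varepsilon\sqrt{3n}}k.
\end{aligned}$$

Since $\varepsilon^2h\le(\ln k+1)/4$ and $\varepsilon^2n\le(k\ln k)/128$, this is at most $\delta_k^2:=k^{-1/4}\sqrt{\ln k}$. Combining with (5) and (6),
$$\mathbb E\,n_{a^*}\le h-1+n\Pr(n_{a^*}\ge h)\le n\Big(\frac{32}k+\frac1{16}+\delta_k\Big).$$
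As $\delta_k\to0$, (4) holds for all $k\ge k_0$ with a universal $k_0$. ∎

#### Proof of Lemma 3

Couple the subsets as $[N]=S_0\supseteq S_1\supseteq\dots\supseteq S_J$, keeping each arm independently with probability $1/2$ at each step. Let $\mu_j=2^{-j}m\ge1$, and define
$$f_j(\sigma)=2^j\sum_{i\in\mathrm{top}_{\lfloor\mu_j\rfloor}(\sigma,\,Z\cap S_j)}\ell_i\quad(0\le j\le J),\qquad f_{J+1}=0.$$
Then $f_0=L$. Fix $\sigma$, let $F=\mathrm{top}_m(\sigma,Z)$, and write $\|\cdot\|_2$ for the $L^2$ norm over the subsets.

Both $F\cap S_j$ and $\mathrm{top}_{\lfloor\mu_j\rfloor}(\sigma,Z\cap S_j)$ are initial segments of $Z\cap S_j$. Their lengths differ by at most $\big||F\cap S_j|-\mu_j\big|+1$. Hence
$$2^{-j}|f_j(\sigma)-L(\sigma)|\le\Big|\sum_{i\in F\cap S_j}\ell_i-2^{-j}L(\sigma)\Big|+\big||F\cap S_j|-\mu_j\big|+1.$$
Each of the two expressions inside absolute values on the right has mean zero and variance at most $\mu_j$. Thus
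$$\|f_j(\sigma)-L(\sigma)\|_2\le2^j(2\sqrt{\mu_j}+1)\le3\sqrt{2^jm}.$$
The final bound also holds for $j=J+1$, since $L\le m<2^{J+1}$. Therefore $g_j=f_j-f_{j+1}$ satisfies $\|g_j(\sigma)\|_2\le8\sqrt{2^jm}$ for every $\sigma$.

Given the subsets, $g_j$ depends on $\sigma$ only through its order on $S_j$. Apply the second part of Fact 2 to $P_{S_j}$ and $Q_{S_j}$, and then Cauchy–Schwarz over the subsets:
$$\mathbb E\,|\mathbb E_Pg_j-\mathbb E_Qg_j|\le16\sqrt{2^jm\;\mathbb E\,\mathrm{KL}(Q_{S_j}\|P_{S_j})}.$$
Since $L=\sum_{j=0}^Jg_j$, summing over $j$ and applying Cauchy–Schwarz once more proves the lemma. ∎

#### Proof of Lemma 4

Index coordinates by $a\in\{0,\dots,d-1\}$. Let $\chi_i(a)=(-1)^{i\cdot a}$ be the Walsh vectors, where $i\cdot a$ is the inner product of the binary expansions. They are orthogonal, with squared norm $d$. Let $\Pi_I$ be the orthogonal projection onto $E_I=\operatorname{span}\{\chi_i:i\in I\}$.

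If $I$ has size $b$ and first element $i_0$, then $E_I$ consists of the coordinatewise products of $\chi_{i_0}$ with functions of $a\bmod b$. It is therefore preserved by applying any odd function to each coordinate.

For a singleton $I$, set $\theta^I=(1)$. For a block $I$ of size $b$ with halves $I_0,I_1$, define the concatenations
$$\zeta^I=(\theta^{I_0},\theta^{I_1}),\qquad\theta^I=(\theta^{I_0},\beta_I\theta^{I_1}).$$
Let $\theta$ be the vector of the full block, and put
$$v^I=b^{-1/2}\sum_{i\in I}\zeta^I_i\chi_i,\qquad g=d^{-1/2}\sum_i\theta_i\chi_i.$$
The restriction of $\theta$ to $I$ is $\pm\theta^I$. Hence
$$|\langle v^I,g\rangle|=\sqrt{bd}\,\frac{1+\beta_I}2,\qquad\|v^I\|^2=d,\qquad\|\Pi_Ig\|^2=b.\tag{7}$$

The vectors $\zeta^I$ and $\theta$ are uniform sign vectors conditioned on at most two specified entries being $1$. This event has probability at least $1/4$. By Fact 3, each coordinate of $v^I$ and $g$ therefore has fourth moment at most $12$.

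Let $C=64$, and let a bar denote clipping each coordinate to $[-C,C]$. Then $\bar v^I\in E_I$, and
$$\mathbb E\|\bar v^I-v^I\|^2\le\frac{12d}{C^2},\qquad\mathbb E\|\bar g-g\|^2\le\frac{12d}{C^2}.$$
We can write
$$\langle\bar v^I,\bar g\rangle-\langle v^I,g\rangle=\langle\bar v^I-v^I,\Pi_Ig\rangle+\langle\bar v^I,\Pi_I(\bar g-g)\rangle.$$
By (7), the first term on the right has expected absolute value at most $\sqrt{12bd}/C$. The $d/b$ spaces $E_I$ with $|I|=b$ are orthogonal, so the average of $\mathbb E\|\Pi_I(\bar g-g)\|^2$ over them is at most $12b/C^2$. The second term thus obeys the same bound on average over $I$.

Given the signs $\beta$, draw all coordinates of $u^I$ and $x$ independently from $\{-1,1\}$, with mean vectors $\bar v^I/C$ and $\bar g/C$. The vector $u^I$ uses only signs strictly inside $I$. Conditionally on the signs, $\langle u^I,x\rangle$ has mean $\langle\bar v^I,\bar g\rangle/C^2$ and variance at most $d$.

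Let $s=\sqrt{bd}/C^2$. For $b\ge2^{30}$,
$$\frac bd\sum_{I:|I|=b}\mathbb E\Big|\langle u^I,x\rangle-\frac{\langle v^I,g\rangle}{C^2}\Big|\le\sqrt d+\frac{7s}C=s\Big(\frac{C^2}{\sqrt b}+\frac7C\Big)\le\frac s4.$$
By (7), $\mathbb E[\beta_I|\langle v^I,g\rangle|]/C^2=s/2$. The average of $\mathbb E[\beta_I|\langle u^I,x\rangle|]$ over the blocks of size $b$ is therefore at least $s/4=2^{-14}\sqrt{bd}$. ∎
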